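# On approximate $k$-clustering with economies of scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a partition of an $n$-point set $X\subset\mathbf R^d$ into $k$ clusters $S_1,\dots,S_k$, we study the objective $\sum_i \mathrm{cost}(S_i)^\gamma$, where $\mathrm{cost}(S)$ is the sum of squared distances of the points of $S$ from their centroid. For $\gamma=1$ this is the $k$-means problem, which is APX-hard. We show that for every fixed $\gamma\in(0,1)$ there is a randomized polynomial-time approximation scheme, with both $k$ and $d$ part of the input. The same holds in every finite metric space and for every fixed power of the distances. In that setting, $\gamma=1$ is exactly the threshold for the existence of an approximation scheme.

## 1 Introduction

For a finite set $S\subset \mathbf R^d$ with centroid $c(S)$, put $\mathrm{cost}(S)=\sum_{x\in S}\|x-c(S)\|^2$. The $k$-means problem asks for a partition of a given set $X$ into at most $k$ clusters with the smallest total cost. In his paper on this problem, Matoušek [18] drew attention to objectives that keep the cost of each cluster but combine these costs in another way. We consider
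$$\Phi=\sum_{i=1}^k \mathrm{cost}(S_i)^\gamma .$$
For $\gamma<1$ an expensive cluster receives a discount. For example, $\gamma=\frac12$ gives the sum of the Frobenius norms of the centered clusters.

For $\gamma=1$, no approximation scheme exists when $k$ and $d$ are both part of the input, unless P = NP [1]. This obstacle disappears as soon as $\gamma$ drops below 1.

**Theorem 1.1** *Let $\gamma\in(0,1)$ and $\varepsilon>0$ be fixed. Given an $n$-point set $X\subset\mathbf R^d$ and a number $k$, a randomized algorithm finds, with high probability and in time polynomial in $n$ and $d$, a $k$-clustering for which $\Phi$ is at most $1+\varepsilon$ times the minimum.*

The Euclidean structure is needed only to list candidate centers. Let $V=X\cup C$ be an $n$-point metric space with distances written $|uv|$; the data $X$ may be a multiset. A *$k$-clustering* assigns to each $x\in X$ a center $c(x)\in C$, using at most $k$ centers, and we put
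$$\Phi=\sum_{c\in C}\Big(\sum_{x:\,c(x)=c}|xc|^p\Big)^{\gamma}.$$

**Theorem 1.2** *Let $p\ge1$, $\gamma\in(0,1)$ and $\varepsilon>0$ be fixed. For every finite metric space and every $k$, a $k$-clustering with $\Phi$ at most $1+\varepsilon$ times the minimum can be found, with high probability, in time polynomial in $n$.*

In particular, for all $1\le q<p<\infty$, there is an approximation scheme for minimizing the $\ell_q$-norm of the vector of $\ell_p$-costs of the clusters. The bound $k$ is never exceeded. The Appendix shows that Theorem 1.2 is sharp in two respects: for every $\gamma\ge1$ the problem is APX-hard, and for $\gamma<1$ it has no fully polynomial scheme unless P = NP.

**Geometric facts about the objective.** Put $\theta=p\gamma/(1-\gamma)$. There is a constant $c_0>0$ such that for all $W\ge 0$,
$$\inf_{s>0}\,\big(s^\theta+W/s^p\big)=c_0W^\gamma. \tag{1}$$
We can therefore view a cluster as a ball that grows from its center at a speed $s$ of our choice. The speed costs $s^\theta$, and each point pays the $p$th power of the time at which it is reached.

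One ball of speed about $Qs$ can replace all balls of speed $s$ lying within $Q$ times their radius. So a good solution has only about $Q^\theta$ such balls, and it looks $\theta$-dimensional whatever the ambient space is. The input itself has no such structure, and we do not know where the balls are. Moreover, a single cluster may collect its cost from many different distance scales.

**Previous work.** For $\gamma=1$, approximation schemes are known for fixed $k$ and $d$ [18], and for fixed $d$ and arbitrary $k$ [5, 6, 9].

The limiting case $p=\infty$ measures a cluster by its radius. For the sum of radii, Gibson et al. [10] used the sparsity of optimal solutions to get a quasi-polynomial scheme. Very recently, Grandoni, Gupta, and Yadav [11] obtained a polynomial one. For sums of powers of radii, Bandyapadhyay and Varadarajan [2] gave a quasi-polynomial scheme with $(1+\varepsilon)k$ clusters. In these problems every cluster has a single scale, and covered points pay nothing.

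Objectives with an inner and an outer norm were studied by Herold, Kipouridis, and Spoerhase [12, 13]. For an inner $\ell_p$-norm and an outer $\ell_q$-norm, their ratio is $O(\min(k^{1-1/q}\log^2n,\ n^{1/p}\log k,\ k))$. They ask for a constant or polylogarithmic ratio in a range that contains all $q\le p$ [13, Open Question 5]. Theorem 1.2 gives the ratio $1+\varepsilon$ for $q<p<\infty$.

**The method.** The main new tool is the linear program of Section 4. It imitates a dynamic program on a hierarchical decomposition of the unknown optimum, without having the decomposition. Every point follows its own random walk through the states of the dynamic program, and the walks of nearby points must have nearly equal probabilities.

Several ingredients are borrowed. The constraints on the walks are those of differential privacy, and we satisfy them with the exponential mechanism [19]. We round with exponential clocks [3, 17]. Sections 5 and 6 use Lagrangian relaxation [16], and their outline parallels [11]: guess the large items, then combine two solutions by a knapsack argument, with two cases according to the mixing weight. Paying for an auxiliary parameter as in (1) is analogous to the Ball $k$-Median reduction of [12]. In Section 7, the ideas of falling back on a reference solution and of closing a few centers to make room for errors come from [5].

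**Remarks and further work.** The exponent in our running time grows very quickly as $\varepsilon\to0$ or $\gamma\to1$, and we have not tried to reduce it. It would be interesting to have an exponent independent of $\varepsilon$, or a deterministic algorithm. The proof does not cover $p=\infty$, or the size-weighted costs $|S|^{\alpha-1}\mathrm{cost}(S)$ also mentioned in [18].

## 2 Preliminaries

We assume $\varepsilon\le\frac1{10}$ and aim at the ratio $1+O(\varepsilon)$. The constants in $O(.)$ depend only on $p$ and $\gamma$, while the word "constant" allows dependence on the accuracy parameters too. We compute with real numbers. This is only a convenience, since the constraints of our linear programs are rational and their objectives can be rounded. Randomized steps are repeated until they succeed with high probability.

A number is *round* if it is an integer power of $1+\varepsilon$. All speeds are round. All speeds and finite deadlines lie between an inverse polynomial and a polynomial in $n$.

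**Facilities and plans.** A *facility* is a pair $F=(c_F,s_F)$ of a center and a speed. It *arrives* at a point $v$ at time $|vc_F|/s_F$. We put $f(F)=s_F^\theta$ and extend $f$ to sets by summation. A *faster copy* of $F$ has the same center and a larger speed.

A *plan* is a set $P$ of facilities with centers in $C$, and
$$\mathrm{val}(P)=f(P)+\sum_{x\in X}\min_{F\in P}\big(|xc_F|/s_F\big)^p .$$
By (1) and the subadditivity of $W\mapsto W^\gamma$, a plan yields a clustering on the same centers with $c_0\Phi\le \mathrm{val}(P)$. Conversely, given a clustering with $\Phi=O(1)$, we can round the optimal speeds up. This gives a plan with one facility per center, with $\varepsilon/n\le f(F)=O(1)$, and with $\mathrm{val}(P)\le c_0\Phi+O(\varepsilon)$.

**Approximate centroid sets.** If $c$ is the centroid of $m$ independent random points of $S\subset\mathbf R^d$, then $\mathbf E\sum_{x\in S}\|x-c\|^2=(1+\frac1m)\mathrm{cost}(S)$ [15]. Hence Theorem 1.1 follows from Theorem 1.2 with $p=2$, taking for $C$ the centroids of all $\lceil1/\varepsilon\rceil$-element multisets from $X$.

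**Random partitions.** We use the following standard fact [4, 7].

**Lemma 2.1** *Let $H$ be a finite set of points. Order $H$ at random and choose $\rho\in[R,2R]$ uniformly. Label each point of the space by the first point of $H$ within distance $\rho$, or by a blank if there is none. Let $r\le R$, and suppose that at most $M\ge1$ points of $H$ lie within $3R$ of $v$. Then the labeling is nonconstant on the ball of radius $r$ around $v$ with probability at most $(2r/R)(1+\ln M)$.*

## 3 Thinning a set of facilities

A *demand* $j$ has a location $z_j$, a deadline $t_j>0$, and a weight $w_j\ge0$. A facility *meets* $j$ if it arrives at $z_j$ by time $t_j$. It *nearly meets* $j$ if it arrives strictly before $(1+\varepsilon)t_j$.

**Lemma 3.1** *Let a set $\mathcal F$ of facilities meet given demands of total weight $W$, and let $\eta\in(0,1)$. In polynomial time we can add a set $\mathcal L$ of faster copies with $f(\mathcal L)\le6^\theta\eta W$, discard demands of weight at most $\eta f(\mathcal F\cup\mathcal L)$, and assign every other demand to a facility meeting it, so that the following holds.*

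*Let $\mathcal G$ be the set of facilities that receive a demand. For $F\in\mathcal G$, let $u_F$ be the latest deadline assigned to $F$, and let $r_F=s_Fu_F$. Then:*

*(i) $s_H\le s_F(1+|c_Fc_H|/r_F)$ for all $F,H\in\mathcal G$.*

*(ii) The weight assigned to $F$ is at most $f(F)/\eta$.*

*(iii) For every point $y$ and $\sigma>0$, the sum of $f(F)$ over the $F\in\mathcal G$ with $s_F\le\sigma$ and $|yc_F|\le\sigma u_F$ is at most $(4\sigma)^\theta/\eta^2$.*

*(iv) For every point $y$, $r>0$ and $Q\ge1$, at most $(24Q^2)^\theta/\eta^2$ facilities $F\in\mathcal G$ satisfy $r_F\ge r$ and $|yc_F|\le Qr$.*

**Proof.** We always keep each demand assigned to a fastest facility meeting it. For a point $y$ and a round $\sigma$, let $J(y,\sigma)$ consist of the demands with $|yz_j|\le\sigma t_j$ whose facility has speed at most $\sigma$.

While some $J(y,\sigma)$ has weight above $\sigma^\theta/\eta$, take such a pair with the largest $\sigma$. Let $j_0\in J(y,\sigma)$ have the earliest deadline, and let $c$ be the center of its facility. Every $j\in J(y,\sigma)$ satisfies $|z_jc|\le\sigma t_j+2\sigma t_{j_0}\le3\sigma t_j$. We add to $\mathcal L$ a facility at $c$ with speed in $[3\sigma,6\sigma]$, and we charge it to $J(y,\sigma)$.

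The sets $J(\cdot,\cdot)$ only shrink, so $\sigma$ never increases and no demand is charged twice. This bounds $f(\mathcal L)$. At the end every $J(y,\sigma)$ has weight at most $\sigma^\theta/\eta$, and the pair $(c_F,s_F)$ gives (ii).

Now sort the demands of each facility $F$ by decreasing deadline, and discard the longest initial segment of weight at most $\eta f(F)$. If a demand remains, call the discarded demands together with the first remaining one the *witnesses* of $F$. They have weight above $\eta f(F)$ and deadlines at least $u_F$. For $F$ as in (iii), each witness satisfies $|yz_j|\le2\sigma t_j$. So it lies in $J(y,\sigma')$ for a fixed round $\sigma'\in[2\sigma,4\sigma]$, and (iii) follows.

If (i) failed, $H$ would be faster than $F$ and would meet the demand defining $u_F$. This contradicts the assignment rule.

For (iv), let $G$ be the fastest of the facilities in question. Each of them has $|c_Fc_G|\le2Qr_F$, so $s_F\ge s_G/(3Q)$ by (i). It remains to apply (iii) with $y=c_G$ and $\sigma=2Qs_G$. $\square$

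## 4 Covering demands by a linear program

For a set $\mathcal S$ of facilities, let $w(\mathcal S)$ be the weight of the demands that it nearly meets.

**Proposition 4.1** *Let $K$ and $\delta>0$ be constants. Given demands, a set $\mathcal U$ of facilities, and prices $0\le\pi(F)\le Kf(F)$, we can compute in polynomial time a random set $\mathcal S\subseteq\mathcal U$ with the following property. Let $\mathcal F\subseteq\mathcal U$ meet demands of weight at least $W\ge0$, and let $\mathcal U$ contain every faster copy $F'$ of a member of $\mathcal F$ with $f(F')\le\delta W$. Then*
$$\mathbf E\,[\pi(\mathcal S)-w(\mathcal S)]\le\pi(\mathcal F)-W+\delta\,(W+f(\mathcal F)).$$

The proof occupies this section. It uses small rational constants $\eta,\beta>0$ and an integer $T\ge20/(\beta\varepsilon)$ that is large in terms of them. Let $n_0$ be the bound in Lemma 3.1(iv) for $Q=4T^2/\beta$.

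**The program.** Choose consecutive powers of two $r_1>\dots>r_L$ such that, whenever $r$ is the product of a speed from $\mathcal U$ and a deadline, some $r_\ell$ lies in $[2r,4r)$. A *disc of level $\ell$* is a pair $(F,\ell)$ with $F\in\mathcal U$. It *contains* the points within distance $r_\ell$ of $c_F$.

A *state* is a pair $(\mathcal D,\tau)$, where $\mathcal D$ is a set of at most $n_0$ discs and $\tau$ is a deadline, $0$, or $\infty$. For $\ell=1,\dots,L+1$, a *step of level $\ell$* leads from $(\mathcal D,\tau)$ to any state $(\mathcal D',\tau')$ such that $\tau'\le\tau$ and all discs of $\mathcal D'\setminus\mathcal D$ have level $\ell$. We say that the step *introduces* these discs. The steps form a layered graph of polynomial size, with source $(\emptyset,\infty)$.

The step *serves* a demand $j$ if $\tau>t_j\ge\tau'$ and some disc of $\mathcal D$ contains $z_j$ and has a facility that nearly meets $j$. Along a path, a demand is served at most once.

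For each point $v$, the program has a unit flow $y_v$ from the source to the last layer. We require
$$y_v(e)\le(1+8\beta2^{i-\ell})\,y_{v'}(e)\quad\text{whenever $e$ has level $i\le\ell\le L$ and } |vv'|\le r_\ell. \tag{2}$$
Let $Y(F,\ell)$ be the sum of $y_{c_F}(e)$ over the steps introducing $(F,\ell)$. We minimize
$$\exp(64\beta)\sum_{(F,\ell)}\pi(F)\,Y(F,\ell)\;-\;\sum_j w_j\sum_{e\text{ serves }j}y_{z_j}(e). \tag{3}$$

**Lemma 4.2** *A feasible solution of the program can be rounded to a random $\mathcal S$ for which $\mathbf E[\pi(\mathcal S)-w(\mathcal S)]$ is at most (3).*

**Proof.** Let $q_v(e)$ be $y_v(e)$ divided by the total flow $y_v$ leaving the tail of $e$. Give every step $e$ an independent exponential variable $E_e$ of mean 1, shared by all points. Each point $v$ walks from the source, always taking the step that minimizes $E_e/q_v(e)$. It then traverses $e$ with probability exactly $y_v(e)$.

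We put $F$ into $\mathcal S$ if the walk of some point contained in a disc $(F,\ell)$ introduces that disc. If the walk of $z_j$ serves $j$, then $\mathcal S$ nearly meets $j$. This accounts for the second term of (3).

Fix a disc $(F,\ell)$, and put $c=c_F$ and $\beta_i=8\beta2^{i-\ell}$. For $v$ in the disc and $e$ of level $i\le\ell$, the numbers $q_v(e)$ and $q_c(e)$ differ by a factor of at most $\exp(2\beta_i)$, by (2). So if *any* point of the disc takes the step $e$, then
$$E_e/q_c(e)\le\exp(4\beta_i)\,E_{e'}/q_c(e')\quad\text{for all $e'$ with the same tail.}$$
This event has probability at most $\exp(4\beta_i)q_c(e)$, and such events are independent for distinct levels. Hence a path $e_1,\dots,e_\ell$ is followed by some point of the disc with probability at most $\exp(64\beta)\prod_i q_c(e_i)$. Summing over the paths that introduce the disc gives $\exp(64\beta)Y(F,\ell)$. $\square$

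**A good feasible solution.** We restrict attention to the demands met by $\mathcal F$, lower their weights so that the total is $W$, and apply Lemma 3.1. For small $\eta$ we have $\mathcal G\subseteq\mathcal U$. For $F\in\mathcal G$, define $\ell(F)$ by $2r_F\le r_{\ell(F)}<4r_F$, and identify $F$ with the disc $(F,\ell(F))$. Put $R_\ell=r_\ell/\beta$.

We describe a random path for each point $v$. At each level $\ell\le L$, independently, $v$ picks a *hub* $H\in\mathcal G$ with $\ell(H)\le\ell$, or no hub. The probabilities are proportional to $\exp(-|vc_H|/R_\ell)$ for $H$, and to $\eta$ for no hub. With no hub, the state is unchanged. With a hub $H$, it changes as follows.

1. We introduce every $F\in\mathcal G$ with $\ell(F)=\ell$ and $|c_Fc_H|\le T^2R_\ell$.
2. We evict every $G\in\mathcal D$ with $|c_Gc_H|>T^2R_\ell$.
3. For each evicted $G$, consider the number $(1-\frac\varepsilon3)|c_Gc_H|/s_G$. If it is at most $u_G$, we round it up to the nearest deadline and replace $\tau$ by the minimum of $\tau$ and this deadline.

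The step of level $L+1$ sets $\tau=0$.

Every $F$ with $\ell(F)\le\ell$ has $r_F>r_\ell/4$. So Lemma 3.1(iv) keeps $|\mathcal D|\le n_0$. Let $y_v(e)$ be the probability that the path of $v$ uses $e$. The first $i$ steps are determined by the first $i$ hub choices. The probability of any such sequence of choices changes by a factor of at most $\exp(\sum_{i'\le i}2|vv'|/R_{i'})\le\exp(4|vv'|/R_i)$ when $v$ is replaced by $v'$. This implies (2).

It remains to show that most demands are served. For $F,H\in\mathcal G$ put
$$\psi(F,H)=\max\Big(\frac{s_F}{s_H},\ \frac{|c_Fc_H|}{s_Hu_F}\Big).$$

**Lemma 4.3** *Let a demand with location $z$ and deadline $t$ be assigned to $F$. Suppose that $z$ picks a hub at level $\ell(F)$, but its path does not serve the demand. Then at some level $\ell$ it picks a hub $H$ for which $\xi=|zc_H|/R_\ell$ satisfies $\xi>T$ and $\psi(F,H)\le\xi^4$.*

**Proof.** Consider the step at which $\tau$ drops to $t$ or below. Since it does not serve the demand, $F$ is absent from $\mathcal D$ just before it. There are two ways in which this can happen.

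*Case 1: this step has level $\ell\le\ell(F)$.* Let $H$ be the hub and let $G$ be the evicted facility responsible for the drop. Then $g=|c_Gc_H|$ satisfies $g>T^2R_\ell$ and $(1-\frac\varepsilon3)g\le s_G\min(t,u_G)$. If $\xi\le T$, then
$$|zc_G|\le(1+1/T)g<(1+\varepsilon)s_G\min(t,u_G),$$
and the step serves the demand through $G$. Hence $\xi>T$.

By Lemma 3.1(i), $s_G/g\le s_H(1/g+1/r_H)\le5s_H/r_\ell$. Therefore $u_F\ge t\ge g/(2s_G)\ge r_\ell/(10s_H)$. Since $r_F\le r_\ell/2$, we get $s_F\le5s_H$, and also
$$|c_Fc_H|\le r_F+\xi R_\ell\le2\xi R_\ell\le(20\xi/\beta)s_Hu_F\le\xi^2s_Hu_F .$$

*Case 2: at some level $\ell\ge\ell(F)$ after which $\tau$ is still above $t$, the facility $F$ fails to be introduced or is evicted.* Let $H$ be the hub, so that $g=|c_Fc_H|>T^2R_\ell$. We claim that $|zc_F|\le(1-\frac\varepsilon3)g$. For $\ell=\ell(F)$ this holds because $|zc_F|\le r_F\le R_\ell$. For an eviction it holds because $|zc_F|\le s_Ft$ and rule 3 has left $\tau$ above $t$.

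Thus $\xi R_\ell\ge\varepsilon g/3$, and so $\xi>T$. Both $r_F$ and $r_H$ exceed $r_\ell/4$, so $g/r_F$ and $g/r_H$ are at most $12\xi/(\beta\varepsilon)\le\xi^2-1$. Lemma 3.1(i) gives $s_F\le\xi^2s_H$, and then $g\le\xi^2s_Fu_F\le\xi^4s_Hu_F$. $\square$

**Proof of Proposition 4.1.** Since $F$ itself is a possible hub at level $\ell(F)$, the point $z$ picks no hub there with probability at most $2\eta$. It picks $H$ at level $\ell$ with probability at most $\exp(-\xi)/\eta$, and $\xi$ doubles from one level to the next. By Lemma 4.3 and Lemma 3.1(ii), the expected weight of the assigned demands that are not served is at most
$$2\eta W+\frac2{\eta^2}\sum_{H\in\mathcal G}\sum_{F\in\mathcal G}f(F)\exp\big(-\max(T,\psi(F,H)^{1/4})\big).$$
By Lemma 3.1(iii), the sum of $f(F)$ over the $F$ with $\psi(F,H)\le\mu$ is at most $(4\mu)^\theta f(H)/\eta^2$. So the inner sum is at most
$$\eta^{-2}f(H)\sum_{i\ge T}\big(4(i+1)^4\big)^\theta\exp(-i).$$
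For large $T$, the expected unserved weight is therefore at most $2\eta W+\eta f(\mathcal G)$.

Only one disc of each $F\in\mathcal G$ is ever introduced. Hence (3) is at most
$$\exp(64\beta)\big(\pi(\mathcal F)+Kf(\mathcal L)\big)-W+2\eta W+2\eta f(\mathcal F\cup\mathcal L).$$
For small $\eta$ and $\beta$ this is within the claimed bound, and Lemma 4.2 finishes the proof. $\square$

## 5 Covering with a budget

Next we need to control the number of centers. We formulate an auxiliary problem, which will be used twice in Section 7.

**The service problem.** An instance consists of *sites* and *agents* in a metric space. Each agent $z$ has a list of *options*. An option has a deadline (round or $\infty$), a nonnegative cost, and an integer *count*, possibly negative. One option is the *default*; it has deadline $\infty$, count 0, and cost $\mathrm{def}(z)$.

Facilities centered at sites can be *bought*. There are three kinds of sites:

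- At a *free* site, $F$ has cost $f(F)$ and count 0.
- At an *ordinary* site, $F$ has cost $f(F)$ and count 1.
- At a *hosted* site, $F$ has cost $Kf(F)$ and count 0, for a constant $K\ge2$.

Each hosted site $c$ has its own agent $z$, the *host*, and a round number $\rho$, such that
$$|vz|=|vc|+\rho\ \text{ for all } v\ne z,\qquad |cy|\ge\rho\ \text{ for all agents } y. \tag{4}$$
An option of the host other than the default may *provide* one facility $F$ centered at $c$. Such an option has deadline $\infty$ and cost at least $f(F)$.

A solution consists of *items*: one option for each agent, and some bought facilities. It is (*nearly*) *feasible* if every finite deadline chosen is (nearly) met by a bought or provided facility. Its cost and count are sums over the items. Its *variation* is the sum of the absolute values of the counts.

Condition (4) permits *pruning*. Let $F=(c,s)$ be centered at a hosted site, and let another facility $G$ arrive at the host $z$ no later than $F$. Then $s_G\ge s$. For every agent $y$ we have $|c_Gy|\le|c_Gz|+(|cy|-\rho)$, so $G$ arrives at $y$ no later than $F$. By deleting such facilities $F$ one at a time, we preserve the earliest arrival at every agent. Afterwards, each facility at a hosted site is strictly the first to reach its host.

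**Proposition 5.1** *Let $K$ and $\delta\in(0,1)$ be constants. Let $U>0$, $N\ge1$ and $k_0$ be given, with $U,1/U,N,|k_0|$ polynomially bounded. Suppose that a feasible solution $O$ has $\mathrm{cost}(O)+\sum_z\mathrm{def}(z)\le U$, count at most $k_0$, and variation at most $N$. Then in randomized polynomial time we can find a nearly feasible solution with cost at most $\mathrm{cost}(O)+O(\delta)U$ and count at most $k_0+O(\delta)N$.*

**Preparations.** By rescaling speeds, deadlines and costs, we may take $U=1$. Put $\lambda_0=\delta/N$, and define the *size* of an item as $\mathrm{cost}+\lambda_0|\mathrm{count}|$. At ordinary sites we allow only facilities with $f(F)\ge\lambda_0$, and we speed up those of $O$ accordingly. Now $\mathrm{size}(O)$ exceeds the original cost by $O(\delta)$, and every bought facility has size at most $Kf(F)$. Fix $S_0=O(1)$ with $\mathrm{size}(O)+2\delta\le S_0$.

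Let $\varphi>0$ be a small constant, to be determined in Section 6. An item is *large* if $|\mathrm{count}|>\delta N$, or if it buys or provides a facility with $f(F)>\varphi$. We guess the constantly many large items of $O$. For each guessed option with a finite deadline, we also guess an item of $O$ supplying a facility that meets it. Such an item needs no further support.

We commit to the guessed items, adjust $k_0$, and remove the agents whose options are now fixed. Deadlines met by the guessed facilities are changed to $\infty$, and all other large items are forbidden. Thus we may assume that the instance has no large items. In particular, ordinary sites remain only if $\delta N\ge1$.

**Lemma 5.2** *Let $0\le\lambda\le\Lambda=S_0/(\delta N)$, and call $\mathrm{size}+\lambda\cdot\mathrm{count}$ the value. We can find a nearly feasible solution whose value is at most that of $O$ plus $\delta$.*

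**Proof.** Let $g_z(t)$ be the least value of an option of $z$ with deadline at least $t$. If $t_1<\dots<t_m<t_{m+1}=\infty$ are the deadlines of $z$, we create demands at $z$ with deadlines $t_i$ and weights $g_z(t_{i+1})-g_z(t_i)$, for $i\le m$.

Let $\mathcal U$ consist of all facilities that may be bought. The price of $F=(c,s)$ is the minimum of the value of buying it and of the numbers
$$\mathrm{value}(o)-g_z(\rho/s),$$
where $o$ runs over the options of a host $z$ that provide $F$. These numbers are nonnegative, because $o$ has deadline $\infty$. Also $\pi(F)\le(K+\Lambda/\lambda_0)f(F)$, and $\Lambda/\lambda_0$ is a constant.

We claim that any $\mathcal S\subseteq\mathcal U$ gives a nearly feasible solution of value at most
$$\sum_zg_z(\infty)+\pi(\mathcal S)-w(\mathcal S). \tag{5}$$
Prune $\mathcal S$, and give each agent its best option among those whose deadline is infinite or nearly met. These options have total value $\sum_z g_z(\infty)-w(\mathcal S)$. If the price of a remaining facility is attained by buying it, we buy it. Otherwise it is attained by an option $o$ of a host $z$. The earliest arrival at $z$ is the round number $\rho/s$, so the nearly met deadlines of $z$ are exactly those at least $\rho/s$. Thus the current option of $z$ has value $g_z(\rho/s)$, and replacing it by $o$ adds exactly the price. This proves the claim.

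Now let $\mathcal F$ be the set of facilities of $O$. Let $v_z$ be the value of the option of $z$ in $O$, decreased by $\pi(F)$ if this option provides $F$. Then $\pi(\mathcal F)+\sum_zv_z\le\mathrm{value}(O)$. Moreover $v_z\ge g_z(t)$, where $t$ is the earliest arrival of $\mathcal F$ at $z$. So $\mathcal F$ meets demands of weight at least
$$W=\sum_z\max(0,\ g_z(\infty)-v_z).$$
We have $W\le\sum_z\mathrm{def}(z)+\Lambda N+\pi(\mathcal F)$, which is bounded by a constant.

Apply Proposition 4.1 with an accuracy $\delta'$ so small that $\delta'(W+f(\mathcal F))\le\min(\varphi,\delta/2)$. The expectation of (5) is then at most $\mathrm{value}(O)+\delta/2$. Values are bounded below by minus a polynomial, so polynomially many trials suffice. $\square$

**Proof of Proposition 5.1.** Apply Lemma 5.2 for $\lambda$ running from 0 to $\Lambda$ in small, inverse polynomial increments. Put $k_1=k_0+\delta N$. The solution $B$ obtained for $\lambda$ satisfies
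$$\mathrm{size}(B)+\lambda(\mathrm{count}(B)-k_0)\le\mathrm{size}(O)+\delta. \tag{6}$$
For $\lambda=\Lambda$ its count is at most $k_1$. If this also holds for $\lambda=0$, we are done. Otherwise, two consecutive solutions have counts on opposite sides of $k_1$. By (6), the convex combination of them that has count $k_1$ has size at most $\mathrm{size}(O)+2\delta$. Lemma 6.1 below converts this combination into a single solution. $\square$

## 6 Interpolating between two solutions

**Lemma 6.1** *Let $B_1,B_2$ be nearly feasible solutions without large items, and let $0\le\alpha\le\frac12$. Suppose that the combination $\alpha B_1+(1-\alpha)B_2$ has size $S_1\le S_0$ and count $k_1$. If $\varphi$ is small enough in terms of $K$ and $\delta$, we can find a nearly feasible solution with size at most $S_1+O(\delta^2)$ and count at most $k_1+O(\delta N)$.*

**Proof.** In each $B_i$, let every agent with a finite deadline *use* one facility that nearly meets it. Delete the unused bought facilities. The *home* of a provided facility is its host, and the home of a bought facility is any one of its users.

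The *load* of an agent is the sum of $|\mathrm{count}|$ over its two options and over the bought facilities whose home it is. It is at most $4\delta N$. Given a linear order of the agents, we cut it into $J$ intervals of load at most $8\delta N$, all but the last having load at least $4\delta N$. Then
$$J-1\le(\mathrm{size}(B_1)+\mathrm{size}(B_2))/(4\delta^2).$$

We start from $B_2$. To *switch* an interval $I$, we replace the options of its agents, and the bought facilities with home in $I$, by those of $B_1$. We also buy duplicates of

(a) the facilities of $B_1$ used in $I$ whose home is outside $I$, and

(b) the facilities of $B_2$ with home in $I$ that are used outside $I$.

Any set of intervals can be switched. The result is nearly feasible, and the changes in size and count add up. Let $\Omega$ be the total size of the duplicates over all intervals. We will arrange that
$$\alpha\Omega\le\delta^2,\quad\text{and the duplicates of each interval have count } O(\delta N). \tag{7}$$

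This suffices. Switching every interval to the extent $\alpha$ gives a fractional solution of size at most $S_1+\delta^2$ and count at most $k_1+\delta N$. Minimize the size of a fractional solution subject to this bound on the count. A basic optimum has at most one fractional interval. We round that interval in the direction that does not increase the size, which changes the count by $O(\delta N)$.

*Case 1: $\alpha\le\delta^2/(4KS_0)$.* Order the agents so that the users and the home of each facility of $B_1$ are consecutive. This is possible because a host that provides a facility uses none.

There are at most $J-1$ duplicates of type (a), at most two per interval, each of size at most $K\varphi$. Those of type (b) have total size at most $K\,\mathrm{size}(B_2)\le2KS_0$, and their count in an interval is at most its load. Since $\alpha(J-1)\le S_0/(4\delta^2)$, condition (7) holds for small $\varphi$.

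*Case 2: $\alpha>\delta^2/(4KS_0)$.* Now both sizes are bounded by a constant. We first apply Lemma 3.1 to each $B_i$. Every user $z$ gives one demand. Its deadline is the maximum of the deadline of $z$ and the arrival time of the facility it uses. Its weight is $\mathrm{def}(z)+\lambda_0|\mathrm{count}|$, with the count of the option of $z$.

We buy the faster copies $\mathcal L_i$, give the discarded agents their defaults, and let the other users use their assigned facilities in $\mathcal G_i$. For small $\eta$, this adds at most $\delta^2$ to the size and $\delta N$ to the count, which we can afford. Homes and loads now refer to the modified solutions, and $J$ is bounded by a constant independent of $\eta$.

Let $Q$ be a large constant. For every power of two $r$, apply Lemma 2.1 with $R=Qr$ to the centers of the facilities $F\in\mathcal G_1\cup\mathcal G_2$ with $r/2<r_F\le r$. Order the agents lexicographically by their labels, starting from the largest $r$.

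Call $F$ *intact* if the ball of radius $r_F$ around $c_F$ is labeled constantly for every $r\ge r_F$. By Lemma 2.1 and Lemma 3.1(iv), $F$ fails to be intact with probability $O(Q^{-1}\log(Q/\eta))$. This ball contains the users of $F$, and by (4) it also contains its home.

Suppose that a boundary between two intervals separates two of these agents of an intact $F$. Let $y$ be the agent just before the boundary. Then $y$ has the same label as $c_F$ at the scale $r\in[r_F,2r_F)$, and this label is not blank. Hence $|yc_F|\le8Qr_F$. Apply Lemma 3.1(iii) with $\sigma=8Q\varphi^{1/\theta}$. For one boundary and one $i$, it shows that the sum of $f(F)$ over such $F\in\mathcal G_i\setminus\mathcal L_i$ is at most $(32Q)^\theta\varphi/\eta^2$.

Each facility is duplicated at most $J$ times. So with probability at least $\frac12$,
$$\Omega\le JK\Big(f(\mathcal L_1)+f(\mathcal L_2)+O\big(Q^{-1}\log(Q/\eta)\big)\big(f(\mathcal G_1)+f(\mathcal G_2)\big)+2J(32Q)^\theta\varphi/\eta^2\Big).$$
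Choosing $\eta$, then $Q$, and then $\varphi$, we make $\Omega\le\delta^2$. All duplicates together then have count at most $\Omega/\lambda_0\le\delta N$, and (7) holds. $\square$

## 7 Approximate $k$-clustering

Let OPT be the minimum of $\Phi$. Theorem 1.2 reduces to an improvement step.

**Proposition 7.1** *Given a $k$-clustering with $\Phi=1$, we can find in randomized polynomial time a $k$-clustering with $\Phi\le\mathrm{OPT}+O(\varepsilon)$.*

Indeed, the largest distance from a point to its center can be minimized within a factor of 3 [14], and this gives $\Phi\le3^{p\gamma}n\cdot\mathrm{OPT}$. After rescaling the distances, the proposition replaces any positive $\Phi$ by $\mathrm{OPT}+O(\varepsilon)\Phi$. So $O(\log n)$ rounds reach $(1+O(\varepsilon))\mathrm{OPT}$.

Put $m=\lceil\varepsilon^{-1/\gamma}\rceil$. If $k<m$, we try all plans with at most $k$ facilities. So let $m\le k\le|C|$. Let $A$ be the set of centers of the given clustering, and let $a(x)$ be the center of $x$. By adding unused centers, we assume that $A$ and the optimal clustering both have exactly $k$ centers.

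**Lemma 7.2** *Consider a clustering with objective $\Phi=O(1)$. Let each of its centers $c$ have a target in $C$ within distance $\mu\cdot\mathrm{dist}(c,A)$, where $\mu\ge1$. Move a random set of centers to their targets, each center with probability at most $\eta$. Then the new centers support a clustering with objective at most $\Phi+Y$, where $Y\ge0$ and $\mathbf EY=O(\mu^{p\gamma}\eta^\gamma)$.*

**Proof.** Let $x$ be a point whose center $c$ moves, and let $a=a(x)$. If $|xa|\le|xc|$, then $x$ follows $c$, and its new distance is at most $(1+2\mu)|xc|$. Otherwise $x$ goes to the new center nearest to $a$. That center is within $(1+\mu)|ac|$ of $a$, so the new distance of $x$ is at most $(3+2\mu)|xa|$.

Group the points of the first kind by $c$ and those of the second kind by $a$. Each group goes to a single center, so by subadditivity we may pay for each group separately. By Jensen's inequality, the expected payment for a group is $O(\mu^{p\gamma}\eta^\gamma)$ times the contribution of the cluster of $c$, or of $a$, to its clustering. $\square$

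**Frozen centers and blocks.** The error in Proposition 5.1 is proportional to the variation, which we must keep much smaller than $k$ when the optimum resembles $A$. We therefore enclose the centers of $A$ in small blocks and count only the changes in each block. We also freeze a few centers, so that something is always available as a fallback.

For $v\in V$, fix a set $A(v)$ of $m$ nearest centers in $A$, and let $D(v)$ be the largest distance from $v$ to $A(v)$. The function $D$ is positive and 1-Lipschitz. Go through the points by increasing $D(v)$, and select $A(v)$ if it is disjoint from all sets selected before. Let $Z_0$ contain one random element of each selected set. Then $\mathrm{dist}(v,Z_0)\le3D(v)$ for every $v$.

Let $\kappa=\varepsilon^{4i}$, with $i\in\{1,\dots,m^2\}$ random. A point $v$ is *exposed* if
$$\varepsilon^2\kappa D(a)<|va|\le\varepsilon^{-2}\kappa D(a)\quad\text{for some } a\in A.$$
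Any such $a$ has $|va|\le\varepsilon^2D(a)<D(v)$. So fewer than $m$ centers can expose $v$, each for only one $i$, and $v$ is exposed with probability at most $1/m$. The set $Z$ of *frozen* centers consists of $Z_0$ and the exposed centers of $A$. Each $a\in A$ is frozen with probability at most $2/m$.

Choose a maximal set $A^*$ of unexposed centers of $A$ such that $|bb'|>\varepsilon^{-2}\kappa\max(D(b),D(b'))$ for distinct $b,b'\in A^*$. For $b\in A^*$, fix a round $\rho_b\in[\kappa D(b),2\kappa D(b)]$. The *block* $V_b$ and its *core* are the balls around $b$ of radii $\rho_b$ and $\varepsilon\rho_b$. The *zone* of $b$ is $\{v:\varepsilon\rho_b<|vb|<\rho_b/\varepsilon\}$. Since $|bb'|\ge\max(\rho_b,\rho_{b'})/\varepsilon$, the blocks are disjoint.

**Lemma 7.3** *(i) All points in zones are exposed, and no center of $A$ lies in a zone.*

*(ii) Every $a\in A\setminus Z$ lies in a core.*

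*(iii) If no block contains both $v\in V$ and $a\in A$, then $\mathrm{dist}(a,Z)\le(8/\kappa)|va|$.*

**Proof.** The first part of (i) is immediate. If $a\in A$ were in the zone of $b$, then $D(a)$ and $D(b)$ would be within a factor of 2, and $a$ would expose $b$.

For (ii), maximality gives $b\in A^*$ with $|ab|\le\varepsilon^{-2}\kappa M$, where $M=\max(D(a),D(b))$. Neither point is exposed, so $|ab|\le\varepsilon^2\kappa M\le2\varepsilon^2\kappa D(b)\le\varepsilon\rho_b$.

In (iii) we may assume that $a$ is in the core of some $b$. Then $|va|\ge\kappa D(b)/2$, while $\mathrm{dist}(a,Z)\le3D(a)\le4D(b)$. $\square$

For a set of centers $O\supseteq Z$, let $e_0$ be the number of points of $O\setminus Z$ outside all blocks. Put $e_b=|O\cap V_b|-|A\cap V_b|$ and $e^+=e_0+\sum_b\max(e_b,0)$. By Lemma 7.3(ii), $|O|-k=e_0+\sum_be_b$.

**Lemma 7.4** *Let $\eta=\kappa^p\varepsilon^{1/\gamma}$. With probability at least $\frac12$, there is a set $O\supseteq Z$ of centers, none of them in a zone, that supports a clustering with $\Phi\le\mathrm{OPT}+O(\varepsilon)$ and satisfies $|O|\le k-\lfloor\eta e^+\rfloor$.*

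**Proof.** Group the optimal centers by their nearest center in $A$, which will be their target. Order each group, and call two consecutive members a *pair*. Moving the members of any $j$ pairs to their targets saves at least $j$ centers. The number of pairs equals the number of $a\in A$ with an empty group, and we match the two sets arbitrarily.

For each $a\in Z$, move the first member of its group, or the matched pair if the group is empty. Move all exposed centers as well. Together with $Z$, this leaves a set $O'$ of at most $k$ centers, none in a zone. Each center moves with probability at most $7/m$. By Lemma 7.2 and Markov's inequality, the loss is $O(\varepsilon)$ with probability at least $\frac12$. Fix such an outcome.

Now form groups and pairs in the same way from the centers of $O'$ lying in blocks. Their targets lie in the same blocks, so $V_b$ contains at least $e_b(O')$ pairs. A center of $O'\setminus Z$ outside the blocks gets the nearest frozen center as its target, and moving it saves one center too.

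We thus have $e^+(O')$ possible savings, and each center takes part in at most two of them. Carry out $\lfloor\eta e^+(O')\rfloor$ of them at random. This keeps $Z$, and it does not increase $e^+$. By Lemma 7.3(iii), Lemma 7.2 applies with $\mu=9/\kappa$, and the expected loss is $O(\varepsilon)$. $\square$

**The service instance.** Take the plan of the given clustering and slow it down by a factor of about $\varepsilon^{1/\theta}$. We get speeds $s_a$, $a\in A$, such that $\sum_as_a^\theta=O(\varepsilon)$ and the numbers $\omega_x=(|xa(x)|/s_{a(x)})^p$ have a sum bounded by a constant.

The *background* consists of one facility for each $a\in A$, with speed $s_a$, placed at the frozen center nearest to $a$. Let $\mathrm{pen}(x)$ be the $p$th power of its earliest arrival at $x$. By Lemma 7.3(iii), $\mathrm{pen}(x)\le(9/\kappa)^p\omega_x$ unless $x$ and $a(x)$ share a block.

The frozen centers outside the blocks are free sites. The other points of $C$ outside all blocks and zones are ordinary sites. Each $b\in A^*$ is a hosted site, with $K=\max(2,(8/\kappa)^\theta)$. Its host $z_b$ is a new point attached to $b$ by an edge of length $\rho_b$.

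The other agents are the points $x\in X$ outside the blocks, so (4) holds. We use the round deadlines $t$ with $\varepsilon/n\le t^p=O(1)$. An agent $x$ has default cost $\mathrm{pen}(x)$, and for each deadline $t$ it has an option with cost $t^p$ and count 0.

A *local plan* for $b$ is a plan $P$ with centers in the core of $b$. Together with a deadline $t$, possibly $\infty$, it defines an option $(P,t)$ of $z_b$ with cost
$$f(P)+\sum_{x\in X\cap V_b}\min\Big(\mathrm{pen}(x),\ t^p,\ \min_{F\in P}(|xc_F|/s_F)^p\Big).$$
Its count is $|\{c_F:F\in P\}\cup(Z\cap V_b)|-|A\cap V_b|$. For every $(c,s)\in P$ there is also a version of $(P,\infty)$ that provides $(b,s)$.

The default of $z_b$ is $(P_b,\infty)$, where $P_b=\{(a,s_a):a\in A\cap V_b\}$. The total cost of all defaults is bounded by a constant. For the moment, we allow all local plans.

A data point in $V_b$ is represented by the agent $z_b$, and a center in the core by the site $b$. Suppose that $c\in C$ is in no zone and shares no block with $x\in X$. Then the distance between their representatives is within a factor $1+O(\varepsilon)$ of $|xc|$. Indeed, replacing $c$ by $b$ changes a distance of at least $(1-\varepsilon)\rho_b$ by at most $\varepsilon\rho_b$. Replacing $x$ by $z_b$ changes a distance of at least $\rho_b/(2\varepsilon)$ by at most $2\rho_b$.

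**Lemma 7.5** *(i) A nearly feasible solution with count at most 0 yields a plan with at most $k$ centers and with $\mathrm{val}\le(1+O(\varepsilon))\,\mathrm{cost}+O(\varepsilon)$.*

*(ii) The set $O$ of Lemma 7.4 yields a feasible solution of cost at most $c_0\mathrm{OPT}+O(\varepsilon)$. It buys $e_0$ facilities at ordinary sites, and the option of each $z_b$ has count $e_b$.*

**Proof.** (i) Take the background, the chosen local plans, and the facilities bought at free and ordinary sites. Move each facility bought at a hosted site $b$ to the nearest frozen center, multiply its speed by $1+3/\kappa$, and round up. The move has length at most $3\rho_b/\kappa$, and all agents are at least $\rho_b$ away from $b$. So the moved facility reaches every data point no later than the original reached its agent, and the factor $K$ pays for the added speed.

Thus every data point whose agent has deadline $t$ is reached by time $(1+O(\varepsilon))t$. The number of centers is at most $k$ plus the count.

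(ii) Take a plan with one facility at each center of $O$ and with $\mathrm{val}\le c_0\mathrm{OPT}+O(\varepsilon)$. Buy its facilities outside the blocks. For each block whose part $P$ of the plan is nonempty, add the facility $(b,s)$, where $s$ is the largest speed in $P$. Then prune. Each agent $x$ takes its earliest arrival time, rounded up, as its deadline.

Consider a point of $V_b$ that the plan serves from outside $V_b$, at time $u$. The earliest arrival at $z_b$ is at most $(1+O(\varepsilon))u$. If $(b,s)$ has survived the pruning, this arrival is $\rho_b/s$, and $P$ itself reaches the whole block by time $(1+\varepsilon)\rho_b/s$. In this case $z_b$ takes the version of $(P,\infty)$ that provides $(b,s)$.

Otherwise $z_b$ takes $(P,t)$, where $t$ is its earliest arrival rounded up, or $t=\infty$ if no point of the block is served from outside. In all cases, the payment of a data point grows by a factor $1+O(\varepsilon)$ and an additive $O(\varepsilon/n)$ at most. $\square$

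**Short lists of options.** There are too many local plans, and we now select polynomially many. Let $\delta$ be a constant that is small in terms of $\varepsilon$, $\eta$ and the total cost of the defaults. We keep all local plans with at most $2(m+1)/\delta$ facilities; these include $P_b$.

Suppose that the solution of Lemma 7.5(ii) uses an option $(P,t)$ of $z_b$ with $j>2(m+1)/\delta$ facilities. Then $e_b\ge j-m\ge j/2$. Let $P_0$ consist of the member of $P$ that gives the provided facility, if there is one, and let $P_0=\emptyset$ otherwise.

Consider a second service instance, whose agents are the points of $X\cap V_b$ and whose sites are the candidate centers in the core, all ordinary. The options with finite deadlines are as for the agents $x$ above. The default cost of $x$ is its payment in the option $(P_b\cup P_0,t)$. These defaults sum to at most $\mathrm{def}(z_b)$.

Buying $P\setminus P_0$ gives a feasible solution of this instance. Its cost plus $f(P_0)$ is at most
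$$\Gamma_b=(1+O(\varepsilon))\,\mathrm{cost}(P,t)+O(\varepsilon|X\cap V_b|/n).$$
We apply Proposition 5.1 with $k_0=N=j$ and with $U$ the least power of two above $\Gamma_b+\mathrm{def}(z_b)$. Adding $P_b\cup P_0$ to the facilities found, we get a local plan $P'$ with
$$\mathrm{cost}(P',t)\le(1+O(\varepsilon))\Gamma_b+f(P_b)+O(\delta)\,\mathrm{def}(z_b).$$
Its count is nonnegative and at most $e_b+m+1+O(\delta)j\le(1+O(\delta))e_b$. It can provide the same facility as $P$.

This computation depends only on $b$, $t$, $P_0$, $j$ and $U$. We carry it out for all of the polynomially many choices and keep all the resulting local plans.

**Proof of Proposition 7.1.** Let $\Delta=k-|O|$; we try all its possible values. By Lemma 7.4, $e^+\le(\Delta+1)/\eta$. The solution of Lemma 7.5(ii) has count $-\Delta$ and variation $2e^++\Delta$.

Replace each of its long local plans $P$ by the corresponding $P'$, and put $N=4(\Delta+1)/\eta$. We obtain a feasible solution from the short lists, with cost at most $c_0\mathrm{OPT}+O(\varepsilon)$, variation at most $N$, and count at most $-\Delta+O(\delta)N$.

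Apply Proposition 5.1 once more, with $U$ a constant independent of $\delta$. It returns a nearly feasible solution with cost at most $c_0\mathrm{OPT}+O(\varepsilon)$ and count at most
$$-\Delta+O(\delta)(\Delta+1)/\eta<1 .$$
The count is an integer, so it is at most 0. By Lemma 7.5(i) we get a $k$-clustering with $\Phi\le\mathrm{OPT}+O(\varepsilon)$. This proves Proposition 7.1, and with it Theorems 1.2 and 1.1. $\square$

## Appendix: The limits of Theorem 1.2

**APX-hardness for $\gamma\ge1$.** This is the standard reduction for $k$-median, combined with convexity. Feige's construction [8] gives systems of sets of size $n/k$ on $n$ elements. For any fixed $\xi>0$, it is NP-hard to distinguish the case where $k$ sets cover everything from the case where any $k$ sets miss at least $(1/e-\xi)n$ elements.

Let the elements be the data points and the sets the candidate centers. An element has distance 1 from the sets containing it and 3 from the other sets, and all remaining distances are 2. In the first case $\mathrm{OPT}\le k(n/k)^\gamma$. In the second case, convexity gives
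$$\mathrm{OPT}\ge k(n/k)^\gamma\big(1+(3^p-1)(1/e-\xi)\big)^\gamma .$$

**No fully polynomial scheme for $\gamma<1$.** Take a CNF formula with $k$ variables and $m$ clauses, and define $\rho$ by $\rho^p=(2k)^{-1-1/\gamma}$. Each variable gets three points at mutual distance $\rho$: its two literals, which are candidate centers, and a data point of multiplicity $M$. Each clause is a data point at distance 1 from its literals. All other distances are $1+\rho$. We choose a polynomial $M$ so that $W=M\rho^p$ is much larger than $m^2/\rho$.

We have $\mathrm{OPT}\le2kW^\gamma$, so every optimal cluster has cost at most $(2k)^{1/\gamma}W$. Hence at most $M/2$ copies of the multiple points are assigned outside their own variable. In particular, each variable has exactly one center, whose cluster has cost at least $W/2$.

Returning a misplaced copy to its own variable saves at least $\gamma((2k)^{1/\gamma}W)^{\gamma-1}$. It costs at most $\gamma(W/2)^{\gamma-1}\rho^p$, which is smaller. So no copy is misplaced, and
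$$\mathrm{OPT}=kW^\gamma+\gamma W^{\gamma-1}\big(m+u((1+\rho)^p-1)\big)+O(m^2W^{\gamma-2}),$$
where $u$ is the least number of unsatisfied clauses. An approximation with a suitable inverse polynomial relative error would therefore decide whether $u=0$.
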